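# A short proof of Chavent's sufficient condition for the well-posedness of non-linear least square problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let φ map a convex set onto a closed subset of a Hilbert space, and suppose that it maps segments to curves which are $C^2$ in arc length and have global radius of curvature at least $R_G>0$. Chavent proved that, for data at distance less than $R_G$ from the image, the least square problem has a unique solution and no other local minimum, and that this solution is locally Lipschitz in the data for the arc length distance. We derive the whole theorem from one elementary lemma about a single curve, without the theory of quasiconvex sets. The stability estimate is obtained with the same constant under a weaker condition on the data. We also give a short proof of the "size × curvature" lower bound for $R_G$.

**Key words:** non-linear least squares, inverse problems, global radius of curvature, local minima.

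## 1 Introduction

A least square problem can be solved reliably when its solution exists, is unique, depends stably on the data, and is the only local minimum. The main theorem of Chavent's report [1, Theorem 4.1] obtains all four properties from a condition on the images of the segments of the parameter set.

The proof in [1] calls on four theorems of [3], which builds on [2]. One shows that the output set is *strictly quasiconvex*, and three describe the projection onto such sets. The simplest complete proof we know is the later account of that theory in [4, Chapters 6 and 7]. We refer to [5] for its relation to proximal smoothness, and to [6] for an application.

We show here that it is enough to follow one scalar function along a path, starting from the point of that path nearest to the data. One use of the Cauchy–Schwarz inequality shows that this function is positive, which excludes local minima and bounds its derivative from below. Integrating that bound once gives stability. Integrating it twice gives existence, uniqueness and the convergence of minimizing sequences.

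The complete argument is Lemma 3.1 and the proof of Theorem 4.1. It uses no result of the works cited. What it owes to them is set out at the end of Section 4.

## 2 The least square problem

Throughout,

$$
\begin{cases}
C \text{ is a nonempty closed convex subset of a Banach space } E,\\
F \text{ is a real Hilbert space, with scalar product } \langle\cdot,\cdot\rangle \text{ and norm } \|\cdot\|,\\
\varphi : C\to F \text{ is of class } C^2 .
\end{cases}
\tag{2.1}
$$

For data $z\in F$, the problem is:

$$
\text{find } \hat x\in C \text{ minimizing } J(x)=\|\varphi(x)-z\|^2 \text{ over } C. \tag{2.2}
$$

The boundedness of $\varphi,\varphi',\varphi''$, also assumed in [1], will not be needed.

## 3 Paths and their geometrical attributes

For $x\ne y$ in $C$, the **path** from $x$ to $y$ is the curve $P(t)=\varphi((1-t)x+ty)$, $0\le t\le1$. Its length is

$$
\delta(x,y)=\int_0^1\|P'(t)\|\,dt\ \ge\ \|\varphi(x)-\varphi(y)\|, \tag{3.1}
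$$

and we put $\delta(x,x)=0$. We keep the regularity hypothesis [1, (3.9)], which is automatic if every $\varphi'(x)$ is injective:

$$
\begin{array}{l}
\text{on each path, the zeros of } P' \text{ are isolated, and the first two derivatives}\\
\text{with respect to arc length have limits at these zeros.}
\end{array}
\tag{3.2}
$$

Each path then has length $L>0$ and a $C^2$ parametrization by arc length $p:[0,L]\to F$. We write $v=p'$ for its unit tangent. Its **radius of curvature** at $s$ is $1/\|v'(s)\|$. Put

$$
N=\langle p(L)-p(0),v(L)\rangle,\qquad \lambda=\max\{\langle v(0),v(L)\rangle,0\},\qquad D=(1-\lambda^2)^{1/2}.
$$

The **global radius of curvature** between the ends of the path is

$$
\rho_G=\begin{cases} N/D & \text{if } N>0 \quad(\text{with } N/0=+\infty),\\ 0&\text{if } N\le 0.\end{cases}
$$

This is formula [1, (3.11)]. There it is applied to any two distinct points of a path. That gives the same set of values, since a sub-arc of a path, run in either direction, is again a path. So the lower bounds $R_G\le R$ of [1] are numbers, possibly infinite, such that

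$$
R_G\le R,\qquad \text{and}\qquad \|v'\|\le 1/R,\quad \rho_G\ge R_G\quad\text{on every path.} \tag{3.3}
$$

Expanding the square shows that

$$
D=\|v(L)-\lambda v(0)\|. \tag{3.4}
$$

**Lemma 3.1** *Assume (2.1), (3.2) and (3.3). Let $z\in F$ and $w\ne x$ in $C$. Suppose that $w$ minimizes $J$ over the segment $[w,x]$ and that $\|\varphi(w)-z\|<R_G$. Then $J$ increases strictly along the segment from $w$ to $x$. Moreover, for every $d\ge\|\varphi(x)-z\|$,*

$$
(1-d/R)\,\delta(w,x)\ \le\ \langle\varphi(x)-z,u\rangle, \tag{3.5}
$$

$$
(1-d/R)\,\delta(w,x)^2\ \le\ J(x)-J(w), \tag{3.6}
$$

*where $u$ is the final unit tangent of the path from $w$ to $x$.*

**Proof:** Let $p:[0,L]\to F$ be this path, and set

$$
g(s)=\langle p(s)-z,v(s)\rangle=\frac12\frac{d}{ds}\|p(s)-z\|^2 .
$$

The minimality of $w$ gives $g(0)\ge0$. For $s>0$, let $N,\lambda,D$ refer to the subpath $p|_{[0,s]}$. By (3.4) and the Cauchy–Schwarz inequality,

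$$
g(s)=N+\lambda g(0)+\langle p(0)-z,\ v(s)-\lambda v(0)\rangle\ \ge\ N-\|p(0)-z\|\,D\ >\ 0, \tag{3.7}
$$

where the last inequality holds because $\rho_G\ge R_G>\|p(0)-z\|$. So $\|p(s)-z\|$ increases strictly. In particular it never exceeds $d$, and therefore

$$
g'(s)=1+\langle p(s)-z,v'(s)\rangle\ \ge\ 1-d/R .
$$

Hence $g(s)\ge(1-d/R)\,s$. Taking $s=L$ gives (3.5), and integrating over $[0,L]$ gives (3.6). □

The next result, quoted without proof as Theorem 3.1 in [1], provides a value of $R_G$. It is not used in the proof of Theorem 4.1.

**Theorem 3.2** *Assume (2.1) and (3.2). Let $0<R<\infty$ and $0\le\Theta\le\pi$. Suppose that on every path $\|v'\|\le1/R$ and any two tangents make an angle at most $\Theta$. If $\Theta>\pi/2$, suppose also that all paths have length at most $\Delta$, where $R\Theta\le\Delta<\infty$. Then (3.3) holds with*

$$
R_G=\begin{cases}R&\text{if }\Theta\le\pi/2,\\ R\sin\Theta+(\Delta-R\Theta)\cos\Theta&\text{if }\Theta>\pi/2.\end{cases} \tag{3.8}
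$$

The normalization $R\Theta\le\Delta$ is not written in [1], but it is necessary (see Example 1 below). It can always be arranged, because $\Delta/R$ is itself a bound for the angles.

**Proof:** If $\Theta>\pi/2$, the function $h(a)=R\sin a+(\Delta-Ra)\cos a$ has derivative $-(\Delta-Ra)\sin a\le0$ on $[\pi/2,\Theta]$, so it decreases there from $R$ to $R_G$. Thus $R_G\le R$ in both cases.

Fix a path. Let $\theta(s)$ be the angle between $v(s)$ and $v(L)$, and let $\mu=\max\theta\le\Theta$. The angle is the geodesic distance on the unit sphere, so $\theta$ is Lipschitz with $R|\theta'|\le1$ almost everywhere. It takes both values $0$ and $\mu$. Hence, for any constant $c\le\cos\mu$,

$$
N-cL=\int_0^L(\cos\theta-c)\,ds\ \ge\ R\int_0^L|(\sin\theta-c\,\theta)'|\,ds\ \ge\ R(\sin\mu-c\mu).
$$

If $\mu\le\pi/2$, then $N=\int_0^L\cos\theta\,ds>0$, and $c=0$ gives $N\ge R\sin\theta(0)=RD$. So $\rho_G\ge R\ge R_G$.

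If $\mu>\pi/2$, then $c=\cos\mu<0$ and $L\le\Delta$ give $N\ge h(\mu)\ge R_G$. Since $D\le1$, we have $\rho_G\ge N\ge R_G$. □

## 4 Well-posedness of the least square problem

**Definition 4.1** *(Q-well-posedness, after [1]) Problem (2.2) is Q-well-posed on an open neighborhood $\vartheta$ of $\varphi(C)$ if:*

- *(a) for each $z\in\vartheta$ it has exactly one solution $\hat x$;*
- *(b) the map $z\mapsto\hat x$ is locally Lipschitz from $\vartheta$ to $(C,\delta)$;*
- *(c) for each $z\in\vartheta$, $J$ has no local minimum other than $\hat x$, and $\delta(x_n,\hat x)\to0$ for every minimizing sequence $(x_n)$.*

In [1], property (b) is called Lipschitz continuity and is made precise by the estimate (4.2) below. The first half of (c) is what [1] calls strict quasiconvexity of $J$. Examples 1 and 2 show that the theorem would be false if these terms meant a uniform Lipschitz constant on $\vartheta$, or quasiconvexity along every segment.

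**Theorem 4.1** *($R_G$-sufficient condition) Assume (2.1), (3.2) and (3.3), with $R_G>0$ and $\varphi(C)$ closed in $F$. Then:*

*i) Problem (2.2) is Q-well-posed on $\vartheta=\{z\in F:\operatorname{dist}(z,\varphi(C))<R_G\}$.*

*ii) If $z_0,z_1\in\vartheta$ and*

$$
\|z_0-z_1\|+\min_{j=0,1}\operatorname{dist}(z_j,\varphi(C))\le d<R, \tag{4.1}
$$

*then the corresponding solutions satisfy*

$$
\delta(\hat x_0,\hat x_1)\le(1-d/R)^{-1}\|z_0-z_1\|. \tag{4.2}
$$

Condition [1, (4.7)] has a maximum in place of the minimum and requires $d<R_G$. It implies (4.1), so this statement contains Theorem 4.1 of [1].

**Proof:** *Existence, uniqueness and minimizing sequences.* Let $z\in\vartheta$ and $m=\operatorname{dist}(z,\varphi(C))$, and fix $d$ with $m<d<R_G$. Given $x,y\in C$ with $J(x),J(y)\le d^2$, let $w$ minimize $J$ over the compact segment $[x,y]$. Then $m^2\le J(w)\le d^2$ and $\delta(x,y)=\delta(w,x)+\delta(w,y)$. Apply (3.6) to $[w,x]$ and to $[w,y]$, noting that it is trivial for a segment reduced to a point. This gives

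$$
\sqrt{1-d/R}\ \,\delta(x,y)\ \le\ \sqrt{J(x)-m^2}+\sqrt{J(y)-m^2}. \tag{4.3}
$$

If $(x_n)$ is a minimizing sequence, $(\varphi(x_n))$ is Cauchy by (4.3) and (3.1). Since $\varphi(C)$ is closed, its limit is some $\varphi(\hat x)$, and $\hat x$ is a solution. Taking $y=\hat x$ in (4.3) gives $\delta(x_n,\hat x)\to0$. It also gives $\delta(x,\hat x)=0$, that is $x=\hat x$, for every solution $x$.

*Local minima.* If $x\neq\hat x$, then $J$ increases strictly from $\hat x$ to $x$ by Lemma 3.1. So $x$ is not a local minimum.

*Stability.* We may suppose that $\hat x_0\ne\hat x_1$ and, by symmetry, that the minimum in (4.1) is attained at $j=1$. Then $\|\varphi(\hat x_1)-z_0\|\le d$. Let $u$ be the final unit tangent of the path from $\hat x_0$ to $\hat x_1$. This path ends at a point nearest to $z_1$, so $\langle\varphi(\hat x_1)-z_1,u\rangle\le0$. Now (3.5), with $z=z_0$, $w=\hat x_0$ and $x=\hat x_1$, gives

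$$
(1-d/R)\,\delta(\hat x_0,\hat x_1)\le\langle\varphi(\hat x_1)-z_0,u\rangle\le\langle z_1-z_0,u\rangle\le\|z_1-z_0\|.
$$

This is (4.2). Finally, choose $\eta>0$ with $m+3\eta<R_G$. Any two points of the ball of radius $\eta$ about $z$ lie in $\vartheta$ and satisfy (4.1) with $d=m+3\eta$, which proves (b). □

When $\varphi'$ is bounded below, closedness is automatic, as stated in [1, Corollary 4.1].

**Corollary 4.1** *Assume (2.1) and (3.3) with $R_G>0$. Suppose that $\|\varphi'(x)y\|\ge\alpha\|y\|_E$ for some $\alpha>0$ and all $x\in C$, $y\in E$. Then $\varphi(C)$ is closed, and the conclusions of Theorem 4.1 hold, also with $\alpha\|x-y\|_E$ in place of $\delta(x,y)$.*

**Proof:** Here (3.2) holds and $\delta(x,y)\ge\alpha\|x-y\|_E$, so only closedness needs proof. Suppose $\varphi(x_n)\to z$. Inequality (4.3), which did not use closedness, shows that $(x_n)$ is Cauchy in $E$. Its limit $x$ lies in $C$, and $z=\varphi(x)$. □

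The second sufficient condition of [1] also follows.

**Theorem 4.2** *(Θ-sufficient condition) Under the hypotheses of Theorem 3.2, suppose that $\varphi(C)$ is closed and that*

$$
\Theta\le\pi/2,\qquad\text{or}\qquad \pi/2<\Theta<\pi\ \text{ and }\ \Delta/R<\Theta-\tan\Theta .
$$

*Then the conclusions of Theorem 4.1 hold with $R_G$ given by (3.8).*

**Proof:** In the first case $R_G=R>0$. In the second, $R_G=R\,|\cos\Theta|\,(\Theta-\tan\Theta-\Delta/R)>0$. Apply Theorems 3.2 and 4.1. □

The remaining statements of [1], Corollary 4.2 and Theorem 5.1 on the regularized problem, are deduced there from these by direct computation, and we do not repeat them.

Two examples justify the wording of Definition 4.1 and Theorem 3.2.

**Example 1** (the circular arc of [1]). Take $C=[0,\pi/2]$ and $\varphi(x)=(\cos x,\sin x)$, with $R_G=R=1$ and $\Delta=\pi/2$. For small $\varepsilon>0$, the data $(\varepsilon,0)$ and $(0,\varepsilon)$ lie in $\vartheta$ and have solutions $0$ and $\pi/2$. So no Lipschitz constant is valid on all of $\vartheta$.

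The angle bound $\Theta=3\pi/4$ is also valid here, but it violates $R\Theta\le\Delta$. Formula (3.8) would then give $(1+\pi/4)/\sqrt2>1$. The corresponding neighborhood would contain $z=0$, for which every $x$ is a solution.

**Example 2.** Take $C=[-1,1]\times[0,2]$ and $\varphi(x_1,x_2)=(x_1,\ x_2+x_1^2/2)$. Each path is a vertical segment, or the graph of a function with second derivative $1$ over a subinterval of $[-1,1]$. Two slopes $\sigma,\sigma'$ of such a graph differ by at most $2$, so $1+\sigma\sigma'\ge0$. We may therefore take $\Theta=\pi/2$ and $R_G=R=1$.

For $z=\varphi(0,2)$ we find $J(x_1,0)=4-x_1^2+x_1^4/4$, which is not quasiconvex. What holds in general, by Lemma 3.1, is that $J$ is strictly quasiconvex in the usual sense on every segment which meets $\{J<R_G^2\}$.

We end with a comparison with the earlier proof. Our description of [2], [3] and [4] rests on the account in [1] and on our recollection of those texts.

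The theorems and the global radius of curvature are Chavent's. So are three ideas used above:

- a second local minimum would place the data in two normal half-spaces, which is the geometric meaning of (3.7);
- curvature bounds the second derivative of the squared distance from below;
- $N$ can be estimated through the deflection.

The Cauchy sequence argument is that of the classical projection theorem for convex sets.

The earlier proof introduces quasiconvex and strictly quasiconvex sets, their regular neighborhoods, and families of paths joining approximate projections. It then uses separate lemmas for the separate conclusions: unimodality along a path, a median lemma for existence and uniqueness, and continuity and obtuse angle lemmas for stability, the last with a data point that moves along with the path.

None of these auxiliary notions appears here, and Lemma 3.1 does the work of all these lemmas. Identity (3.7) replaces the geometry of the half-spaces. Cutting a segment at its best point reduces the comparison of two approximate solutions to the same lemma. For stability the data stay fixed at $z_0$, and $z_1$ enters only at the end of the path, which is also why the weaker condition (4.1) suffices.
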